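\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Recovery Guarantees for Outlier Detection
with Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a signal, produced by a neural network with $k$ inputs, from $m$ Gaussian measurements of which $l$ are arbitrarily corrupted. Yi, Le, Wang, Wu and Xu stated that $\ell_0$ minimization solves this problem for random linear and leaky ReLU networks of any depth. We give a short proof whose only probabilistic ingredient is that a Gaussian vector is almost surely not orthogonal to a given nonzero subspace. The statements need two corrections. The bound on the number of outliers must involve $m$ in place of the signal dimension, and identifying the input of a leaky ReLU network requires that no layer of width $k$ follow a wider layer. With these corrections we prove recovery with probability $1$ whenever $l\le (m-1-k)/2$, and we show that both corrections are necessary.
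\end{abstract}

\section{Introduction}

When some sensors in a compressed sensing system fail, the observation of a signal $x_0\in\R^n$ takes the form
\[
y=\M x_0+e .
\]
Here $\M\in\R^{m\times n}$ is the measurement matrix, and the outlier vector $e$ has at most $l$ nonzero entries, of unknown position and size. Outlier detection asks for both $x_0$ and $e$.

Cand\`es and Tao \cite{CT} treated the case $m>n$ by linear programming, and Xu et al.\ \cite{Xu} gave recovery conditions for nonlinear measurements. Bora et al.\ \cite{Bora} modeled the signal as the output $G(z_0)$ of a generator network and proved guarantees under small noise. Yi et al.\ \cite{Yi} brought this model to outlier detection. Their main result, \cite[Theorem 4.10]{Yi}, states that $\ell_0$ minimization recovers $z_0$ when $G$ is a leaky ReLU network with Gaussian weights. Their Theorem 4.7 is the linear case.

The argument in \cite{Yi} uses six lemmas. They include the Schwartz--Zippel lemma, an induction with singular value decompositions for products of Gaussian matrices, and a representation of a nonlinear network as a product of rescaled weight matrices. The later version \cite{Yi2} keeps the Schwartz--Zippel lemma and the induction, and adds guarantees for $\ell_1$ minimization, which we do not consider. Our theorem references and corrections concern \cite{Yi}. Jalal et al.\ \cite{Jalal} also allow outliers, with a different estimator and $O(kd\log n)$ measurements for $k$ inputs and depth $d$.

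Our proof combines known ideas. The range of a piecewise linear network lies in finitely many low-dimensional affine subspaces. This observation is central to \cite{Bora}; see \cite{SPY} for a recent treatment with biases. Almost every linear map with enough rows is one-to-one on a finite union of subspaces, a principle developed by Lu and Do \cite{LD} and by Blumensath and Davies \cite{BD}. It is also known that one generic measurement more than the dimension identifies a single point of a model; see, e.g., \cite{Alg}. Finally, networks are inverted one layer at a time in \cite{Lei}, and Puthawala et al.\ \cite{Put} obtain injective deep networks from random projections.

This paper contributes the following.
\begin{itemize}
\item We derive both guarantees from one elementary lemma, applied to each weight matrix and to $\M$. No product of random matrices is analyzed, and no count of linear regions or concentration inequality is needed.
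\item We show that the statements in \cite{Yi} are false as printed. Among the dimensions allowed there, and for $z_0\neq0$, our theorems cover exactly those for which recovery has probability $1$.
\end{itemize}

Section \ref{sec:problem} gives the model and the corrections. Section \ref{sec:analysis} contains the entire proof. Section \ref{sec:sharp} justifies the corrections and is not used in the proof. Section \ref{sec:conclusion} concludes.

{\bf Notations:} We write $\|v\|_0$ for the size of the support of $v$. A matrix is \emph{Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. A \emph{subspace} is a linear subspace.

\section{Problem Statement}\label{sec:problem}

Fix widths $n_0=k\geq 1,\ n_1,\dots,n_d=n$. As in \cite{Yi}, assume throughout that $n_i\ge k$ for all $i$ and that $n>k$. The generator is $G=G_d$, where
\begin{equation}
G_0(z)=z,\qquad G_i(z)=a_i\bigl(W^{(i)}G_{i-1}(z)+b^{(i)}\bigr),\quad i=1,\dots,d .
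\end{equation}
The biases $b^{(i)}\in\R^{n_i}$ are arbitrary fixed vectors. The weights $W^{(i)}\in\R^{n_i\times n_{i-1}}$ and the matrix $\M$ are independent Gaussian matrices. The activation acts on each entry by
\[
a_i(t)=\begin{cases}t,& t\ge0,\\ h_it,& t<0.\end{cases}
\]
The network is \emph{linear} if every $h_i=1$, and \emph{leaky ReLU} if every $h_i\in(0,1)$. In both cases $a_i$ is injective.

Given $y=\M G(z_0)+e$, the decoder solves
\begin{equation}\label{eq:l0}
\min_{z\in\R^k}\|\M G(z)-y\|_0 .
\end{equation}
A minimizer exists because the objective takes finitely many values. Following \cite[Theorem 4.1]{Yi}, we say that $z_0$ is \emph{recovered} if it is the unique minimizer for every $e$ with $\|e\|_0\le l$. In particular, the outliers may depend on $G$ and $\M$.

The hypotheses printed in \cite{Yi} are $n\ge k+2l+1$ and $l<m<n$. The conclusions are that, for a linear network, every $z_0$ is recovered with probability $1$, and that, for a leaky ReLU network, the given $z_0$ is recovered with high probability. Two corrections are needed.
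\begin{enumerate}
\item The first inequality should read $m\ge k+2l+1$. For example, $(k,l,m,n)=(3,1,2,6)$ satisfies the printed hypotheses, but recovery fails almost surely by Theorem \ref{thm:few}. This appears to be a slip, since the proof of \cite[Theorem 4.7]{Yi} works with $m-(2l+1)$ rows.
\item Call layer $i$ a \emph{bottleneck} if $n_i=k<n_{i-1}$. With positive probability, a leaky ReLU network with a bottleneck maps a second input to $G(z_0)$, and then no number of measurements identifies $z_0$ (Theorem \ref{thm:fold}). For such networks we still recover $G(z_0)$ and $e$.
\end{enumerate}
There is no bottleneck if the widths are nondecreasing, or if $n_1,\dots,n_d$ all exceed $k$.

\section{Performance Analysis}\label{sec:analysis}

We prove two standard lemmas, and then treat linear and nonlinear networks in turn.

\subsection{The Recovery Condition}

The first lemma is the minimum distance argument of coding theory, which is also used in \cite{Xu,Yi}.

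\begin{lemma}\label{lem:dist}
If $\|e\|_0\le l$, then every minimizer $z$ of \eqref{eq:l0} satisfies
\begin{equation}\label{eq:close}
\|\M(G(z)-G(z_0))\|_0\le 2l .
\end{equation}
\end{lemma}

\begin{proof}
The vector $\M G(z_0)$ differs from $y$ in at most $l$ entries. By minimality, so does $\M G(z)$.
\end{proof}

\subsection{Random Matrices on Unions of Subspaces}

\begin{lemma}\label{lem:gauss}
Let $D\subset\R^N$ be a fixed set covered by finitely many subspaces of dimension at most $s$. Let $B\in\R^{r\times N}$ be Gaussian, with $r\ge s$. Then, with probability $1$, every nonzero $v\in D$ satisfies $\|Bv\|_0\ge r-s+1$, and in particular $Bv\neq0$.
\end{lemma}

\begin{proof}
Fix one of the subspaces and $s$ rows of $B$. Intersect the subspace with the kernels of these rows, one after another. Each row is independent of the earlier ones, and is almost surely not orthogonal to a given nonzero subspace. So the dimension drops at every step until it reaches $0$. There are finitely many choices of the subspace and the rows. Hence, almost surely, no nonzero $v\in D$ is annihilated by $s$ rows.
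\end{proof}

\subsection{Linear Neural Networks}

\begin{theorem}\label{thm:linear}
Let $G$ be a linear network and let $m\ge k+2l$. With probability $1$, every $z_0\in\R^k$ is recovered.
\end{theorem}

\begin{proof}
The differences $G_i(z)-G_i(z')$ form a subspace of dimension at most $k$, determined by the first $i$ layers. Condition on these layers and apply Lemma \ref{lem:gauss}, with $s=k$, to the next matrix. Almost surely, each $W^{(i+1)}$ sends nonzero differences to nonzero differences, and $\M$ sends nonzero differences to vectors with at least $m-k+1\ge2l+1$ nonzero entries. Thus \eqref{eq:close} forces $z=z_0$, and Lemma \ref{lem:dist} finishes the proof.
\end{proof}

\subsection{Nonlinear Neural Networks}

In the nonlinear case the single subspace is replaced by finitely many, each with at most one more dimension.

\begin{theorem}\label{thm:main}
Let $G$ be a leaky ReLU network, fix $z_0\in\R^k$, and let $m\ge k+2l+1$. With probability $1$, the following hold for every $e$ with $\|e\|_0\le l$.
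\begin{enumerate}
\item[(a)] Every minimizer $z$ of \eqref{eq:l0} satisfies $G(z)=G(z_0)$, and hence $y-\M G(z)=e$.
\item[(b)] If there is no bottleneck, then $z_0$ is the unique minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Each activation multiplies its argument by one of two slopes. Prescribing the slope of every neuron in the first $i$ layers turns $G_i$ into an affine map $z\mapsto Az+c$. There are finitely many such maps, and at each $z$ one of them agrees with $G_i$. Therefore the set
\[
D_i=\{G_i(z)-G_i(z_0):z\in\R^k\}
\]
is covered by the finitely many subspaces
\[
\range(A)+\spn\{c-G_i(z_0)\}\subset\R^{n_i}.
\]
They have dimension at most $\min(k+1,n_i)$ and are determined by the first $i$ layers.

(a) Condition on the generator and apply Lemma \ref{lem:gauss} to $\M$ and $D_d$, with $s=k+1$. Almost surely, $\|\M v\|_0\ge m-k\ge 2l+1$ for every nonzero $v\in D_d$. By Lemma \ref{lem:dist}, every minimizer has $G(z)=G(z_0)$.

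(b) Having no bottleneck means that $n_i\ge\min(k+1,n_{i-1})$ for $i=1,\dots,d$. Condition on the first $i-1$ layers. By Lemma \ref{lem:gauss}, almost surely $W^{(i)}$ annihilates no nonzero vector of $D_{i-1}$. Since $a_i$ is injective, we get, for all $z$,
\[
G_i(z)=G_i(z_0)\ \Longrightarrow\ G_{i-1}(z)=G_{i-1}(z_0).
\]
Starting from (a) and taking $i=d,\dots,1$ gives $z=z_0$.
\end{proof}

{\bf Remarks:} (1) Part (a) uses only the randomness of $\M$. It therefore holds for any fixed trained weights, and also for ReLU activations.

(2) To recover all $z_0$ simultaneously, let $D_i$ consist of all differences $G_i(z)-G_i(z')$. This set is covered by the subspaces $\range(A)+\range(A')+\spn\{c-c'\}$, of dimension at most $2k+1$. The same proof then works when $m\ge2k+2l+1$ and $n_i\ge\min(2k+1,n_{i-1})$ for all $i$.

(3) The proof of \cite[Lemma 4.9]{Yi} absorbs slopes from $[h_i,1]$ into $W^{(i)}$ and treats the resulting entries as independent Gaussians. These slopes depend on the weights, and they vary over a continuum as $z$ varies, so that step is not justified. The subspaces above are finite in number and are fixed before the next matrix is drawn.

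\section{Necessity of the Conditions}\label{sec:sharp}

Recovery fails as soon as some $z\ne z_0$ satisfies \eqref{eq:close}. Indeed, suppose that $\M(G(z)-G(z_0))$ has $q\le2l$ nonzero entries. Let $e$ agree with it on $\lceil q/2\rceil$ of these entries and vanish elsewhere. The objective in \eqref{eq:l0} then equals $\lceil q/2\rceil$ at $z_0$ and $\lfloor q/2\rfloor$ at $z$.

\subsection{Too Few Measurements}

\begin{theorem}\label{thm:few}
Let $G$ be a linear or leaky ReLU network and fix $z_0\ne0$. If $m<k+2l$, then almost surely $z_0$ is not recovered.
\end{theorem}

\begin{proof}
If $G_{i-1}(z_0)\neq0$, then $W^{(i)}G_{i-1}(z_0)+b^{(i)}$ almost surely has no zero entry. By induction this holds in every layer, so near $z_0$ the map $G$ is affine, say with linear part $A$. Take a small nonzero $u\in\R^k$ annihilated by the first $\min(m,k-1)$ rows of $\M A$. At most $2l$ rows remain, so $z=z_0+u$ satisfies \eqref{eq:close}.
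\end{proof}

\subsection{Bottlenecks and the Borderline Case}

\begin{theorem}\label{thm:fold}
Let $G$ be a leaky ReLU network and fix $z_0\ne0$. If there is a bottleneck, or if $m=k+2l$, then recovery fails with positive probability. For a bottleneck, this probability has a positive lower bound that does not depend on $m$, $l$, $n$ or the layers after the bottleneck.
\end{theorem}

\begin{proof}
Let $n_j>k$, and let $B\in\R^{k\times n_j}$ be Gaussian and independent of $G_j$. We claim that, with positive probability,
\begin{equation}\label{eq:collision}
BG_j(z)=BG_j(z_0)\quad\text{for some } z\ne z_0 .
\end{equation}
This suffices. If layer $j+1$ is a bottleneck, take $B=W^{(j+1)}$ to get $G(z)=G(z_0)$. If $m=k+2l$, take $j=d$ and let $B$ consist of the first $k$ rows of $\M$, which gives \eqref{eq:close}. Nonempty open sets have positive Gaussian measure, so we only need \eqref{eq:collision} on a nonempty open set of $(W^{(1)},\dots,W^{(j)},B)$.

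Start with zero biases. Choose linear coordinates on the input space in which $z_0=(1,\dots,1)$. Let each of $W^{(1)},\dots,W^{(j)}$ copy the first $k$ coordinates and have all other rows zero, except that row $k+1$ of $W^{(j)}$ is the negative of its first row. Let $Bv=(v_1+v_{k+1},v_2,\dots,v_k)$, and put $H=h_1\cdots h_{j-1}$, with $H=1$ if $j=1$. For $z=(t_1,\dots,t_k)$ with $t_2,\dots,t_k>0$,
\[
BG_j(z)=(\varphi(t_1),t_2,\dots,t_k),\qquad
\varphi(t)=(1-h_j)\max(t,-Ht).
\]
Let $K$ be the closed ball of radius $1/2$ about $z_*=(-1/H,1,\dots,1)$. Then $z_0\notin K$, and on $K$
\[
F(z):=BG_j(z)-BG_j(z_0)=L(z-z_*),
\]
where $L=\operatorname{diag}(-(1-h_j)H,1,\dots,1)$ is invertible.

Any sufficiently small change of the matrices and biases replaces $F$ by a continuous map $\tilde F$ so close to $F$ on $K$ that $z\mapsto z-L^{-1}\tilde F(z)$ maps $K$ into itself. By Brouwer's theorem, a continuous self-map of a closed ball has a fixed point. This point is a zero of $\tilde F$, which proves the claim for all small biases. Finally, multiplying $W^{(1)}$ and all biases by $\lambda>0$ multiplies $G_j$ by $\lambda$ and preserves \eqref{eq:collision}. The claim follows for arbitrary biases.
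\end{proof}

{\bf Remarks:} Theorem \ref{thm:main} also cannot hold for all $z_0$ simultaneously under the same hypotheses. Take $k=d=1$, $m=2l+2$, $n\ge4$ and $b^{(1)}=(-1,\dots,-n)$. On $[1,4]$, the functions $a_1(z-j)$, $1\le j\le4$, span all continuous functions that are affine between consecutive integers. So, for $W^{(1)}=(1,\dots,1)^T$ and a suitable $\M$, the first two coordinates of $\M G$ trace the polygonal path through $(0,0),(1,1),(1,0),(0,1)$. Its first and last segments cross transversally, and the crossing survives small changes of $W^{(1)}$ and $\M$. Hence, with positive probability, some pair $z\neq z_0$ satisfies \eqref{eq:close}.

\section{Conclusions and Future Directions}\label{sec:conclusion}

The $\ell_0$ guarantees follow because, at each layer, the differences from the true signal lie in finitely many subspaces of dimension at most $k+1$. For a fixed $z_0\neq0$, recovery with a linear network has probability $1$ exactly when $m\ge k+2l$. With a leaky ReLU network, it has probability $1$ exactly when $m\ge k+2l+1$ and there is no bottleneck. We have not estimated how the failure probability at a bottleneck depends on $k$ and the preceding widths. Stability under noise near these thresholds would require a quantitative form of Lemma \ref{lem:gauss}.

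\begin{thebibliography}{99}

\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inf. Theory}, 51(12), 2005.

\bibitem{Xu} W.~Xu, M.~Wang, J.-F.~Cai and A.~Tang. Sparse error correction from nonlinear measurements with applications in bad data detection for power networks. \emph{IEEE Trans. Signal Process.}, 61(24), 2013.

\bibitem{Bora} A.~Bora, A.~Jalal, E.~Price and A.~G.~Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017. arXiv:1703.03208.

\bibitem{Yi} J.~Yi, A.~D.~Le, T.~Wang, X.~Wu and W.~Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:1810.11335, 2018.

\bibitem{Yi2} J.~Yi, J.~Gao, T.~Wang, X.~Wu and W.~Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:2310.09999, 2023. Journal version: \emph{IEEE Trans. Inf. Theory}, 71(5):4012--4031, 2025.

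\bibitem{Jalal} A.~Jalal, L.~Liu, A.~G.~Dimakis and C.~Caramanis. Robust compressed sensing using generative models. arXiv:2006.09461, 2020.

\bibitem{SPY} M.~S.~Scott, Y.~Plan and \"O.~Y{\i}lmaz. Exact signal recovery from generative priors with sigmoid output activation. arXiv:2611.05626, 2026.

\bibitem{LD} Y.~M.~Lu and M.~N.~Do. A theory for sampling signals from a union of subspaces. \emph{IEEE Trans. Signal Process.}, 56(6), 2008.

\bibitem{BD} T.~Blumensath and M.~E.~Davies. Sampling theorems for signals from the union of finite-dimensional linear subspaces. \emph{IEEE Trans. Inf. Theory}, 55(4), 2009.

\bibitem{Alg} P.~Breiding, F.~Gesmundo, M.~Micha{\l}ek and N.~Vannieuwenhoven. Algebraic compressed sensing. arXiv:2108.13208, 2021.

\bibitem{Lei} Q.~Lei, A.~Jalal, I.~S.~Dhillon and A.~G.~Dimakis. Inverting deep generative models, one layer at a time. arXiv:1906.07437, 2019.

\bibitem{Put} M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c and M.~de~Hoop. Globally injective ReLU networks. arXiv:2006.08464, 2020.

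\end{thebibliography}
\end{document}
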